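# The Critical Dimension for Closed Optimal Equilibria in Time-inconsistent Stopping of Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stopping of a $d$-dimensional Brownian motion with a bounded, continuous, nonnegative payoff. The discount rate is Lipschitz and strictly decreasing, as in hyperbolic discounting. We ask whether an equilibrium that is optimal among all Borel equilibria can be found among closed sets. For payoffs whose Laplacian is locally bounded below, the answer depends on the dimension. If $2\le d\le 4$, the least finely closed equilibrium, which is optimal, is closed and has no irregular boundary point. For every $d\ge5$, there is a $C^{1,1}$ payoff for which immediate stopping is not optimal, yet is the only closed equilibrium, and even the only equilibrium in the class of Huang and Wang. The same failure occurs for $d=3,4$ with rougher payoffs.

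## 1. Introduction

An agent who cannot commit her future selves has, following Strotz [15], two tasks. She must identify the plans that will actually be carried out, called *equilibria*, and she must select the best of them. For stopping problems under decreasing impatience, Huang and Zhou [8, 9] showed, in discrete time and for one-dimensional diffusions, that a single equilibrium is best at all states at once. In dimension one, this *optimal equilibrium* is the stopping region

$$\bigcap\{R: R\text{ is a closed equilibrium}\}.\tag{1.1}$$

In higher dimensions, a set and its closure can have different hitting times. Even a closed set can have *irregular* points, such as the vertex of a Lebesgue thorn, from which it is not hit immediately. Huang and Wang [7] therefore work with the class $\widetilde{\mathcal E}$ of finely closed equilibria $R$ for which $\overline R\setminus R$ is semipolar. They prove that some member of $\widetilde{\mathcal E}$ is optimal among $\widetilde{\mathcal E}$.

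Their boundary condition is meant to discard regions, such as countable dense sets, that nobody would use. The best equilibrium, however, is determined by the data and not by the modeller. Can it be one of the discarded regions? Can it have an irregular boundary point at all?

This paper answers these questions for Brownian motion, with a bounded continuous payoff $f\ge0$ and a Lipschitz, strictly decreasing discount rate (Assumption 2.1). As a preliminary, we show that there is a least finely closed equilibrium $R_\star$, and that it is optimal among all Borel equilibria (Proposition 2.1). There are two main results.

- If $2\le d\le4$ and $\Delta f$ is locally bounded below, then $R_\star$ is closed and all its points are regular. Thus (1.1) remains valid and the boundary condition costs nothing (Theorem 4.1).
- If $d\ge5$, there is a $C^{1,1}$ payoff for which $\widetilde{\mathcal E}=\{\mathbb R^d\}$, while $R_\star$ yields strictly more than $\mathbb R^d$ on an open set. Both $R_\star$ and the complement of its closure can have arbitrarily small volume. The same happens for $d=4$ with $f\in C^{1,\alpha}_{\rm loc}$, and for $d=3$ with $f\in C^{\alpha}_{\rm loc}$, for all $\alpha<1$ (Theorem 5.1).

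The first result is an effect of time inconsistency, and it is false under exponential discounting (Remark 4.2).

The following heuristic, which is not used in the proofs, explains the number four. Delete an isolated ball of radius $a$ from a stopping region. A self inside the ball must now wait, at a cost of order $a^2$. On the other hand, a self at distance $|y|$ used to be stopped by the ball with probability about $(a/|y|)^{d-2}$, and earlier selves, being more patient, benefit when she waits longer. Seen from the ball, the total benefit is of order

$$\int_{a<|y|<1}|y|^{2-d}\,(a/|y|)^{d-2}\,dy .$$

This is of order $a$ for $d=3$, $a^2\log(1/a)$ for $d=4$, and $a^2$ for $d\ge5$. Tiny components should therefore survive only when $d\ge5$.

The difficulty is that nothing is known about the shape of $R_\star$ near an irregular point. We let an auxiliary obstacle problem decide which part to delete. Minimality of $R_\star$ then gives a stability estimate (Proposition 4.1), which we turn into an $L^4$ gradient bound valid in every dimension (Proposition 4.2). The dimension enters only at the last step, through the inequalities of Morrey and Sobolev.

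### 1.1 Related Recent Developments

The equilibria considered here were introduced by Huang and Nguyen-Huu [6], and are now often called *mild*. Their relation to weak and strong equilibria is studied in [2] for Markov chains and in [1] for one-dimensional diffusions. Irregular points do not arise in either setting. Jin and Yang [10] construct a maximal stopping time for a different notion of sophisticated stopping. Wang and Zhou [16] construct closed weak equilibria for multi-dimensional diffusions on a finite horizon, without addressing optimality among equilibria. To our knowledge, whether the restriction to $\widetilde{\mathcal E}$ lowers the optimal value has not been studied.

Several of our tools come from earlier work. Proposition 2.1 adapts the intersection argument of [9, 7]. The representation (3.3) and the contraction step in Proposition 3.1 appear in [16, Lemmas 2.1 and 3.2]. Bounds in $L^4$ for the pressure gradient of Hele-Shaw type flows are due to Mellet, Perthame and Quirós [12] and to David and Perthame [3]. The two integrations by parts in Proposition 4.2 are those of [3, Theorem 3.2]. There the bound is integrated in time and comes from energy dissipation. Here it concerns one fixed set and comes from minimality.

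### 1.2 Organization of the Paper

Section 2 sets up the problem and constructs $R_\star$. Section 3 compares the gain and the cost of shrinking a stopping region. Section 4 proves the positive result for $d\le4$. Section 5 constructs the examples, whose regularity is checked in Appendix A.

## 2. The Setup and Preliminaries

Let $X$ be a standard Brownian motion in $\mathbb R^d$, $d\ge2$, started at $x$ under $\mathbb P^x$. All sets are Borel. We write $B(x,s)$ for an open ball, $|R|$ for Lebesgue measure, and $\|\cdot\|$ for the supremum norm. Throughout, $f:\mathbb R^d\to[0,\infty)$ is bounded and continuous, and the following holds.

**Assumption 2.1.** The discount function is $\delta(t)=\exp(-\int_0^tr(s)\,ds)$, where $r:[0,\infty)\to(0,\infty)$ is Lipschitz and strictly decreasing, and $\int_0^\infty r=\infty$.

This covers hyperbolic, generalized hyperbolic and pseudo-exponential discounting. With $\lambda:=r(0)$, it implies

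$$\delta(s+t)\ge\delta(s)\delta(t),\qquad \delta(t)\ge e^{-\lambda t}.\tag{2.1}$$

### 2.1 Equilibria

For $R\subseteq\mathbb R^d$, let

$$\rho_R:=\inf\{t>0:X_t\in R\},\qquad J_R(x):=\mathbb E^x[\delta(\rho_R)f(X_{\rho_R})].$$

Payoffs at time $\infty$ are zero. Functions of this form are Borel; see [7, Proposition 2.1].

**Definition 2.1** ([7]). A set $R$ is an *equilibrium* if $f\ge J_R$ on $R$ and $f\le J_R$ off $R$. The set of equilibria is $\mathcal E$. Given $\mathcal E'\subseteq\mathcal E$, we call $R\in\mathcal E'$ *optimal among* $\mathcal E'$ if $f\vee J_R\ge f\vee J_T$ for all $T\in\mathcal E'$.

Let $R^r:=\{x:\mathbb P^x(\rho_R=0)=1\}$ be the set of points regular for $R$. The set $R$ is *finely closed* if $R^r\subseteq R$, and *polar* if $\rho_R=\infty$ a.s. from every starting point. Semipolar sets are polar for Brownian motion, so the class of [7] is

$$\widetilde{\mathcal E}=\{R\in\mathcal E: R^r\subseteq R\text{ and }\overline R\setminus R\text{ is polar}\}.$$

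It contains every closed equilibrium.

### 2.2 Facts from Potential Theory

Call $R$ *basic* if $R=R^r$. We use the following classical facts; see [4, Part 2, Chapter IX] and [14, Chapter 2]. Almost sure statements hold for every starting point.

- **(P1)** The set $R^r$ is Borel and basic, and $\rho_{R^r}=\rho_R$ a.s. The set $R\setminus R^r$ is polar, hence Lebesgue-null.
- **(P2)** For $\beta>0$, the function $x\mapsto\mathbb E^x[e^{-\beta\rho_R}]$ is a.s. continuous along the path of $X$. In particular, if $R$ is basic, then $\{t\ge0:X_t\in R\}$ is a.s. closed, and $\rho_R$ is a.s. the first entry time to $R$.
- **(P3)** The process killed at $\rho_R$ has a symmetric transition density.

### 2.3 The Least Equilibrium

Call $R$ *sustainable* if $J_R\ge f$ everywhere. As $t\downarrow0$, the first hitting time of $R$ after time $t$ decreases to $\rho_R$, so

$$J_R(x)=\lim_{t\downarrow0}\mathbb E^x[J_R(X_t)].\tag{2.2}$$

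Hence $R$ is sustainable as soon as $J_R\ge f$ a.e. Since $J_R=f$ on $R^r$, it suffices by (P1) that $J_R\ge f$ off $R$. In particular, every equilibrium is sustainable. Conversely, every basic sustainable set is an equilibrium.

**Proposition 2.1.** *There is a basic equilibrium $R_\star$ such that $R_\star\subseteq T^r$ for every sustainable $T$. It is optimal among $\mathcal E$, and $f>0$ on $\overline{R_\star}$.*

*Proof.* Let $R$ be basic and sustainable, let $\tau$ be a stopping time, and put $\tau':=\inf\{t\ge\tau:X_t\in R\}$. By (2.1) and the strong Markov property,

$$\mathbb E^x[\delta(\tau')f(X_{\tau'})]\ge\mathbb E^x[\delta(\tau)J_R(X_\tau)]\ge\mathbb E^x[\delta(\tau)f(X_\tau)].\tag{2.3}$$

Take countably many basic sustainable sets, with intersection $R_\infty$. List them as $R_1,R_2,\dots$ so that each appears infinitely often. Let $\tau_0:=0$ and $\tau_j:=\inf\{t\ge\tau_{j-1}:X_t\in R_j\}$. By (P2), $\tau_j$ increases to the first entry time to $R_\infty$. Iterating (2.3) gives $J_{R_\infty}\ge f$ off $R_\infty$. Thus $R_\infty^r$ is basic, sustainable, and contained in every $R_j$.

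Put $e_R(x):=\mathbb E^x[e^{-\rho_R}]$. Applying the previous paragraph to a minimizing sequence, we find a minimizer $R_\star$ of $\int e_R(x)e^{-|x|^2}dx$ among basic sustainable sets. Let $T$ be sustainable. Then $T':=(R_\star\cap T^r)^r\subseteq R_\star$ is basic and sustainable, so $e_{T'}=e_{R_\star}$ a.e. The argument for (2.2) gives equality everywhere. Therefore

$$R_\star=\{e_{R_\star}=1\}=T'\subseteq T^r .$$

Now (2.3), with $R=R_\star$ and $\tau=\rho_T$, gives $J_{R_\star}\ge J_T$. This proves optimality.

If $f\equiv0$, then $R_\star=\emptyset$. Otherwise, $W(x):=\sup_\tau\mathbb E^x[e^{-\lambda\tau}f(X_\tau)]$ is positive and continuous, and the entry time to the closed set $D:=\{W=f\}$ attains the supremum [13, Chapter I]. By (2.1), $J_D\ge W\ge f$ off $D$. Hence $D$ is sustainable, and $\overline{R_\star}\subseteq D\subseteq\{f>0\}$. ∎

Thus $R_\star$ is the least finely closed equilibrium. The set $\overline{R_\star}\setminus R_\star$ consists exactly of its irregular boundary points.

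## 3. The Gain and the Cost of Stopping Later

### 3.1 Decreasing Impatience as a Running Reward

Define

$$k(t):=(\lambda-r(t))\delta(t),\qquad\kappa:=\|k\|/\lambda,\qquad\gamma(s,t):=k(s+t)-k(s)\delta(t).$$

The function $k$ is continuous, takes values in $[0,\lambda)$, and vanishes at infinity. Hence $\kappa<1$.

**Lemma 3.1.** *There is $C>0$ such that $0\le\gamma(s,t)\le C(t\wedge1)$. For each $t_0>0$, there is $c(t_0)>0$ such that*

$$\gamma(s,t)\ge c(t_0)\,\delta(s)\delta(t)\qquad\text{for all }s\ge0,\ t\ge t_0.\tag{3.1}$$

*Proof.* The upper bound holds because $k$ and $\delta$ are bounded and Lipschitz. Next,

$$\frac{\gamma(s,t)}{\delta(s)\delta(t)}=(\lambda-r(s+t))\exp\Big(\int_0^t(r(v)-r(s+v))\,dv\Big)-(\lambda-r(s)).$$

This vanishes at $t=0$ and is nondecreasing in $t$. At $t=t_0$, it is a positive continuous function of $s\ge0$. For $s\ge1$, it is at least $(\lambda-r(1))\big(\exp\int_0^{t_0}(r(v)-r(1+v))\,dv-1\big)>0$. ∎

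Let $L:=\lambda-\frac12\Delta$, and put

$$G_R\varphi(x):=\mathbb E^x\!\int_0^{\rho_R}\!e^{-\lambda t}\varphi(X_t)\,dt,\qquad H_R\varphi(x):=\mathbb E^x[e^{-\lambda\rho_R}\varphi(X_{\rho_R})],\qquad Q_R(x):=\mathbb E^x[k(\rho_R)f(X_{\rho_R})].$$

The resolvent $G_\emptyset$ is denoted by $U$. A bounded continuous $u$ with bounded distributional Laplacian satisfies $u=ULu$, and hence Dynkin's formula

$$u=H_Ru+G_RLu.\tag{3.2}$$

The identity $\delta(t)=e^{-\lambda t}+\int_0^te^{-\lambda s}k(t-s)\,ds$ and the Markov property give

$$J_R=H_Rf+G_RQ_R.\tag{3.3}$$

So the agent discounts exponentially and receives a running reward $Q_R\ge0$ that depends on the policy.

For basic sets $T\subseteq R$, define the *gain*

$$g_{R,T}(x):=\mathbb E^x[\gamma(\rho_R,\rho_T-\rho_R)f(X_{\rho_T});\ \rho_T<\infty]\ge0.$$

By the strong Markov property at $\rho_R$,

$$Q_T(x)-Q_R(x)=\mathbb E^x[k(\rho_R)(J_T-f)(X_{\rho_R})]+g_{R,T}(x).\tag{3.4}$$

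### 3.2 Shrinking a Sustainable Set

The cost of passing from $R$ to $T$ is controlled by the time spent in $R$, whatever the shape of these sets.

**Proposition 3.1.** *Let $T\subseteq R$ be basic, with $R$ sustainable and $R\setminus T\subseteq B(x_0,2b)$. Suppose that $Lf\le K$ in $B(x_0,4b)$ in the sense of distributions, where $K>0$. If $G_T(g_{R,T}-K1_R)\ge-\eta$ everywhere for some $\eta\ge0$, then*

$$J_T\ge f-\frac{\eta}{1-\kappa}.$$

*In particular, $T$ is sustainable if $G_Tg_{R,T}\ge KG_T1_R$.*

*Proof.* We first show that

$$J_R\le H_Tf+G_TQ_R+KG_T1_R.\tag{3.5}$$

Fix $x$. For a stopping time $\tau$, put

$$Y(\tau):=\mathbb E^x\Big[e^{-\lambda\tau}f(X_\tau)+\int_0^\tau e^{-\lambda t}Q_R(X_t)\,dt\Big].$$

Given $\varepsilon>0$, let $\sigma_0:=\rho_R$ and

$$\tau_j:=\rho_T\wedge(\sigma_j+\varepsilon)\wedge\inf\{t\ge\sigma_j:|X_t-x_0|\ge3b\},\qquad\sigma_{j+1}:=\inf\{t\ge\tau_j:X_t\in R\}.$$

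Then $\sigma_j\le\rho_T$. On $\{\sigma_j<\rho_T\}$ we have $X_{\sigma_j}\in R\setminus T\subseteq B(x_0,2b)$. Path continuity therefore gives $\sigma_j\uparrow\rho_T$.

By (3.3) and $J_R\ge f$, we have $Y(\sigma_0)=J_R(x)$ and $Y(\sigma_{j+1})\ge Y(\tau_j)$. Itô's formula for mollifications of $f$, together with $Q_R\ge0$, gives

$$Y(\tau_j)\ge Y(\sigma_j)-K\,\mathbb E^x\int_{\sigma_j}^{\tau_j}e^{-\lambda t}dt.$$

The intervals $[\sigma_j,\tau_j)$ are disjoint and lie within $\varepsilon$ of $Z:=\{t:X_t\in R\}$. Summing over $j$,

$$Y(\rho_T)\ge J_R(x)-K\,\mathbb E^x\int_0^{\rho_T}e^{-\lambda t}1_{\{\operatorname{dist}(t,Z)\le\varepsilon\}}\,dt.$$

Since $Z$ is closed, letting $\varepsilon\downarrow0$ proves (3.5).

Let $\xi:=\|(f-J_T)^+\|$. By (3.3), (3.5) and (3.4),

$$J_T-f\ge J_T-J_R\ge G_T(Q_T-Q_R-K1_R)\ge-\eta-\kappa\xi.$$

Hence $\xi\le\eta+\kappa\xi$. ∎

## 4. Closedness of $R_\star$ in Dimension at Most Four

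Write $R:=R_\star$ and $B_s:=B(0,s)$. In Sections 4.1 and 4.2 the dimension is arbitrary, and we suppose that

$$0\in\overline R\setminus R,\qquad\text{and }\Delta f\text{ is bounded below near }0\text{ as a distribution.}\tag{4.1}$$

By Proposition 2.1, $f(0)>0$. By Blumenthal's zero-one law, $\rho_R>0$ $\mathbb P^0$-a.s. Put

$$\varepsilon_0:=\min\Big\{\frac{|B_1|}{4e^2(2\pi)^{d/2}},\ \frac{f(0)}{8\|f\|}\Big\}.$$

Fix $b\in(0,1]$ so small that $Lf\le K$ in $B_{4b}$ for some $K>0$, that $f\ge f(0)/2$ on $B_b$, and that

$$0\in S:=\{x\in B_b:\mathbb E^x[e^{1-\rho_R/b^2}]<\varepsilon_0\}.$$

Then

$$\mathbb P^x(\rho_R\le b^2)<\varepsilon_0\qquad\text{for all }x\in S.\tag{4.2}$$

In particular, $S\cap R=\emptyset$. By (P2), the process started at $0$ stays in $S$ for a positive time.

In this section, the positive constants $c$ and $C$ may depend on all these data. They never depend on the index $n$ or the set $T$ below.

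### 4.1 A Stability Estimate

The set $R$ could be dense near $0$, so Harnack's inequality is not available. We use the following minorization instead.

**Lemma 4.1.** *For all $x\in S$ and Borel $\varphi\ge0$,*

$$\mathbb E^x[\varphi(X_{2b^2});\ \rho_R>2b^2]\ge c\int_S\varphi.$$

*Proof.* Let $p$ be the Brownian transition density at time $b^2$, and let $q\le p$ be that of the process killed at $\rho_R$. On $B_b\times B_b$, we have $p\ge4\varepsilon_0/|B_b|$. For $x\in S$, (4.2) says that $\int(p-q)(x,z)\,dz<\varepsilon_0$. Hence, for $x,y\in S$,

$$\int_{B_b}q(x,z)\wedge q(y,z)\,dz\ge2\varepsilon_0.$$

By (P3) and the Cauchy–Schwarz inequality, the killed density at time $2b^2$ is $\int q(x,z)q(y,z)\,dz\ge4\varepsilon_0^2/|B_b|$. ∎

**Proposition 4.1.** *There are $C$ and $n_0$ with the following property. Let $n\ge n_0$, and let $T\subseteq R$ be basic, with $R\setminus T\subseteq B_{2b}$ and*

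$$n\,G_T1_R\le G_T1_S.\tag{4.3}$$

*Then $\int_RG_T1_S\le C/n^2$.*

*Proof.* By (4.3), $G_T1_R\le1/(\lambda n)$. Proposition 3.1, with $\eta=K/(\lambda n)$, shows that $J_T\ge f(0)/4$ on $B_b$ for $n\ge n_0$, where $n_0$ does not depend on $T$. Put

$$\nu(z):=\mathbb E^z[\delta(\rho_T)f(X_{\rho_T});\ \rho_T>b^2].$$

By (4.2), $\nu\ge J_T-\varepsilon_0\|f\|\ge f(0)/8$ on $S$. For all $z$ and $t$, (2.1) then gives

$$\nu(z)\ge\delta(t)\,\mathbb E^z[\nu(X_t);\,t<\rho_T]\ge c\,\delta(t)\,\mathbb P^z(X_t\in S,\ t<\rho_T).$$

The function $e^{-\lambda t}/\delta(t)$ is integrable, since $r$ is strictly decreasing. Multiplying by it and integrating in $t$, we obtain $\nu\ge c\,G_T1_S$.

By (3.1), (2.1) and (4.3),

$$g_{R,T}\ge c\,H_R\nu\ge c\,H_RG_T1_S\ge cn\,H_RG_T1_R=cn\,G_T1_R.$$

The equality holds because no time is spent in $R$ before $\rho_R$.

Let $I:=\int_RG_T1_S$. By (P3), $I=\int_SG_T1_R$. The Markov property at time $2b^2$ and Lemma 4.1 give $G_T1_R\ge cI$ on $S$. Thus $g_{R,T}\ge cnI\,1_S$. A second use of (4.3) yields

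$$G_Tg_{R,T}\ge cn^2I\,G_T1_R.$$

Suppose that $cn^2I\ge K$. Then $T$ is sustainable by Proposition 3.1, so $T=R$ by minimality. This forces $G_T1_S=0$ on $R$, that is, $I=0$, a contradiction. Hence $I<K/(cn^2)$. ∎

### 4.2 An $L^4$ Gradient Bound

We now produce sets that satisfy (4.3). Put

$$F:=R\cup B_b^c,\qquad\psi_n:=1_S-n1_F\qquad(n\ge2).$$

We use the standard theory of the obstacle problem with a bounded right-hand side [11, Chapters II and IV]. There is a unique $u_n\in H_0^1(B_{2b})$, belonging to $W^{2,q}$ for all $q<\infty$, such that

$$u_n\ge0,\qquad Lu_n\ge\psi_n,\qquad Lu_n=\psi_n1_{\{u_n>0\}}\quad\text{a.e.}\tag{4.4}$$

Moreover, $u_n\le v$ for every nonnegative $v\in H^1(B_{2b})$ with $Lv\ge\psi_n$. In particular, $u_n$ is nonincreasing in $n$.

One such $v$ is the $C^{1,1}$ function

$$v(x)=\begin{cases}b^2(1+1/n)-|x|^2,&|x|\le b,\\ n\big((b+b/n-|x|)^+\big)^2,&|x|>b.\end{cases}$$

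Indeed, $Lv\ge d$ in $B_b$ and $Lv\ge-n$ outside. It follows that

$$u_n\le2,\qquad u_n=0\text{ outside }B_{3b/2},\qquad\int_{B_b^c}u_n\le C/n^2.\tag{4.5}$$

We extend $u_n$ by zero, so that (4.4) holds on $\mathbb R^d$.

**Proposition 4.2.** *Under (4.1), for all large $n$,*

$$\int_Fu_n\le C/n^2\qquad\text{and}\qquad\int_{\mathbb R^d}|\nabla u_n|^4\le C.$$

*Proof.* Write $u=u_n$, and let $T:=(R\cap\{u=0\})^r$. Then $T$ is basic, $T\subseteq R\cap\{u=0\}$, and $R\setminus T\subseteq B_{2b}$ by (4.5). During $(0,\rho_T)$, the process visits $R$ only at points where $u>0$. Hence (3.2) and (4.4) give

$$0\le u=G_TLu\le G_T1_S-nG_T1_R.$$

So (4.3) holds and $u\le G_T1_S$. Proposition 4.1 and (4.5) prove the first bound.

For the second bound, (4.4) gives

$$\Delta u\ge-2,\qquad|\Delta u|\le C+2n1_F.\tag{4.6}$$

We also need the standard pointwise estimate

$$|\nabla u|^2\le Cn\,u.\tag{4.7}$$

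To see it, let $h\ge0$ be harmonic in $B(x,s)$ and equal to $u$ on the boundary. Then $|u-h|(x)\le Cns^2$, $|\nabla(u-h)(x)|\le Cns$, and $|\nabla h(x)|\le d\,h(x)/s$. Thus $|\nabla u(x)|\le d\,u(x)/s+Cns$ for all $s>0$. Optimizing in $s$ gives (4.7).

Now $\int|\nabla u|^2=-\int u\Delta u\le C$. By (4.6), (4.7) and the first bound,

$$\int u(\Delta u)^2+\int|\nabla u|^2|\Delta u|\le C+Cn^2\int_Fu\le C.\tag{4.8}$$

Integration by parts gives the following identities for functions in $C_c^\infty$, and hence for $u$ by approximation in $W^{2,4}$:

$$\int u|D^2u|^2=\int u(\Delta u)^2+\frac32\int|\nabla u|^2\Delta u,$$

$$\int|\nabla u|^4=-\int u\Big(|\nabla u|^2\Delta u+2\,\nabla u\cdot D^2u\,\nabla u\Big).$$

The first identity and (4.8) bound $\int u|D^2u|^2$. The second and the Cauchy–Schwarz inequality give $\int|\nabla u|^4\le C\int u^2|D^2u|^2$. Since $u\le2$, the proof is complete. ∎

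### 4.3 The Main Result

**Theorem 4.1.** *Let $2\le d\le4$, let Assumption 2.1 hold, and let $f\ge0$ be bounded and continuous.*

*(i) If $x_0\in\overline{R_\star}$ and the distribution $\Delta f$ is bounded below near $x_0$, then $x_0\in R_\star$, and $x_0$ is regular for $R_\star$.*

*(ii) If $\Delta f$ is locally bounded below on $\mathbb R^d$, then $R_\star$ is closed and equals the set (1.1). Every equilibrium that is optimal among $\widetilde{\mathcal E}$ is then optimal among $\mathcal E$.*

*Proof.* (i) Suppose not. After a translation, (4.1) holds. To remove the zero-order term of $L$, let $\omega(x):=e^{\sqrt{2\lambda}\,x_1}$ and $z_n:=u_n/\omega$. Then

$$-\operatorname{div}(\omega^2\nabla z_n)=2\omega Lu_n\ge2\omega\psi_n.\tag{4.9}$$

The functions $z_n$ decrease pointwise to some $z\ge0$. By Proposition 4.2, $z_n\to z$ weakly in $W^{1,4}(\mathbb R^d)$, and $z=0$ a.e. on $F$.

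*Step 1: $z$ is bounded below on arbitrarily small spheres.* By (3.2) and (4.4),

$$u_n(0)\ge G_F\psi_n(0)=G_F1_S(0)=:4a.$$

Here $a>0$, because the process started at $0$ stays in $S\subseteq F^c$ for a positive time. Since $\Delta u_n\ge-2$, the mean of $u_n$ over $\partial B_s$ is at least $4a-s^2/d$. Hence the mean of $z$ over $\partial B_s$ is at least $2a$ for all small $s$.

The sphere has dimension $d-1<4$. For a.e. $s$, Morrey's inequality on $\partial B_s$ gives

$$\big(\operatorname{ess\,osc}_{\partial B_s}z\big)^4\le Cs^{5-d}\int_{\partial B_s}|\nabla z|^4.$$

As $d\le4$, it follows that $\int_0^b(\operatorname{ess\,osc}_{\partial B_s}z)^4\,ds/s<\infty$. So there are arbitrarily small $s$ for which the trace of $z$ on $\partial B_s$ is at least $a$.

*Step 2: the lower bound extends inside.* For such an $s$, let $v:=(a-z)^+1_{B_s}\in W_0^{1,4}(B_s)$. The function $\zeta:=zv=(a-v)v$ is nonnegative and vanishes a.e. on $F$, so $\psi_n\zeta\ge0$ a.e. Testing (4.9) with $\zeta$ and letting $n\to\infty$, we get

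$$0\le\int\omega^2\,\nabla z\cdot\nabla\zeta=-\int\omega^2(a-2v)|\nabla v|^2.$$

Since $d\le4$, the Sobolev inequality $\|v\|_{L^4}\le C\|\nabla v\|_{L^2}$ holds in $H_0^1(B_b)$. Therefore

$$a\|\nabla v\|_{L^2}^2\le C\int v|\nabla v|^2\le C\|v\|_{L^4}\|\nabla v\|_{L^4}\|\nabla v\|_{L^2}\le C\|\nabla z\|_{L^4(B_s)}\|\nabla v\|_{L^2}^2,$$

with $C$ independent of $s$. For small $s$, this forces $v=0$. Thus $z\ge a$ a.e. in $B_s$, and so $|R\cap B_s|=0$.

*Step 3: a null piece can be deleted.* Let $T:=(R\setminus B_s)^r$. Then $T\subseteq R\setminus B_s$ and $R\setminus T\subseteq\overline{B_s}$. By Step 2, $G_T1_R=0$. Proposition 3.1 shows that $T$ is sustainable, so $R\subseteq T$. Hence $R\cap B_s=\emptyset$, which contradicts $0\in\overline R$.

(ii) By (i), $R_\star$ is a closed equilibrium. By Proposition 2.1, it is contained in every closed equilibrium. Finally, $R_\star$ belongs to $\widetilde{\mathcal E}$ and is optimal among $\mathcal E$, which gives the last assertion. ∎

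**Remark 4.1.** The hypothesis in (ii) holds for every locally semiconvex payoff. This includes $C^{1,1}$ payoffs and finite maxima of smooth functions, such as the basket put $(1-\sum_ie^{x_i})^+$. No sign or nondegeneracy condition on $Lf$ is needed.

**Remark 4.2.** The theorem fails for $\delta(t)=e^{-\lambda t}$. Let $d=3$, and take $0\le m\in C_c^\infty$ such that $\{m>0\}$ is the interior of a Lebesgue thorn. The payoff $f:=Um$ is smooth, and $J_T=f-G_Tm$. Hence $T$ is sustainable if and only if $\{m>0\}\subseteq T^r$. The least finely closed equilibrium is then $\{m>0\}^r$, which omits the vertex and is not closed.

## 5. An Example with No Optimal Equilibrium in $\widetilde{\mathcal E}$

We construct a payoff for which no member of $\widetilde{\mathcal E}$ is optimal among $\mathcal E$. Fix $d\ge3$ and $\varepsilon>0$, and let $\eta\in(0,1/2]$ be a parameter to be chosen. From now on, constants $C$ depend only on $d$ and $\delta$.

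Choose open balls $D_i=B(x_i,s_i)$, $i\ge1$, with $s_i\le1$, disjoint closures, dense union, and $\sum_i|D_i|<\varepsilon$. For decreasing radii $a_i<s_i/3$, put

$$A_i:=\overline{B(x_i,a_i)},\qquad A:=\bigcup_iA_i,\qquad h_i(x):=\mathbb P^x(\rho_{A_i}<\infty)=1\wedge\Big(\frac{a_i}{|x-x_i|}\Big)^{d-2}.$$

Define weights

$$m_i:=\begin{cases}1,&d\ge5,\\ a_i^{d-4}\log^2a_i,&d=3,4,\end{cases}\qquad\mu_i:=m_ia_i^2,\qquad m:=\sum_im_i1_{A_i}.$$

Note that $m_i\ge1$.

**Lemma 5.1.** *If each $a_i$ is small enough, depending on $i$, $s_i$ and $\eta$, then*

$$\mu_i\le\eta2^{-i},\qquad h_i\le2^{-i}\mu_i\ \text{ off }D_i,\qquad\sum_i\frac{Uh_i}{\mu_i}\le C.\tag{5.1}$$

*Moreover, $A$ is basic, and $O:=\mathbb R^d\setminus\overline A$ equals $\bigcup_i(D_i\setminus A_i)$.*

*Proof.* The first two bounds hold because $\mu_i\to0$ and $a_i^{d-2}/\mu_i\to0$ as $a_i\to0$. For the third, the kernel of $U$ is at most $C|y|^{2-d}e^{-|y|/C}$. If $d\ge5$, this gives

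$$Uh_i(x)\le Ca_i^2\Big(1\wedge\frac{a_i}{|x-x_i|}\Big)^{d-4}.$$

So $Uh_i/\mu_i$ is at most $C$ on $D_i$, and at most $2^{-i}$ off $D_i$ when $a_i$ is small. If $d=3,4$, then $\|Uh_i\|\le Ca_i^{d-2}\log(1/a_i)\le2^{-i}\mu_i$ when $a_i$ is small. This proves (5.1).

Let $x\notin\bigcup_iD_i$. Then

$$\mathbb P^x(\rho_A<\infty)\le\sum_ih_i(x)\le1/2,\tag{5.2}$$

so $x\notin A^r$. Since $A\cap D_i=A_i$, it follows that $A^r=A$.

Every ball around such an $x$ meets infinitely many $D_i$. Otherwise it would be covered by finitely many of the disjoint closed sets $\overline{D_i}$, hence by one of them, and $x$ would lie in $D_i$. As $s_i\to0$, we get $x\in\overline A$. ∎

We now define the payoff. By (5.1), the series $Um=\sum_im_iU1_{A_i}$ converges uniformly and is at most $C\eta$. The map

$$\varphi\mapsto U\big(\mathbb E^{\cdot}[k(\rho_A)\varphi(X_{\rho_A})]+m\big)$$

is a $\kappa$-contraction on the nonnegative bounded continuous functions. Let $f_0$ be its fixed point, so that $0<f_0\le C\eta$.

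With $c(1)$ as in (3.1), set

$$g_0(x):=c(1)\,\mathbb E^x[e^{-\lambda\rho_A}f_0(X_{\rho_A});\ \rho_{\overline A}+1\le\rho_A<\infty],\qquad x\in O.$$

This function has the form $H_{\overline A}\varphi$ with $\varphi$ bounded, so it is continuous on $O$. It is also positive. Indeed, from $D_i\setminus A_i$ the process can reach $\partial D_i\subseteq\overline A$ before $A_i$, then avoid $A$ for one unit of time by (5.2), and then hit $A$.

Choose a smooth function $\chi$, with bounded derivatives, such that

$$\chi=0\ \text{ on }\overline A,\qquad0<\chi<f_0\ \text{ and }\ L\chi<g_0\ \text{ on }O.\tag{5.3}$$

To do so, take nonnegative $\chi_j\in C_c^\infty(O)$ whose positivity sets cover $O$. Scale them so that $\|\chi_j\|_{C^j}\le2^{-j}$ and $\chi_j+|L\chi_j|\le2^{-j-1}(f_0\wedge g_0)$ on $O$, and sum over $j\ge1$. The payoff is

$$f:=f_0-\chi.$$

The next result is proved in Appendix A.

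**Lemma 5.2.** *If $d\ge5$ and the $a_i$ are small enough, then $f\in C^{1,1}(\mathbb R^d)$. If $d=4$, then $f\in W^{2,q}_{\rm loc}$ for all $q<\infty$. If $d=3$, then $f\in W^{2,q}_{\rm loc}$ for all $q<3$.*

Since $f=f_0$ on $A$, we have $f_0=U(Q_A+m)$. By the strong Markov property, $f_0=H_Tf_0+G_T(Q_A+m)$ for every basic $T$. Combining this with (3.2) and (3.3) gives

$$J_T-f=G_T(Q_T-Q_A-m+L\chi),\tag{5.4}$$

$$J_T-f_0=G_T(Q_T-Q_A-m)\qquad\text{if }T\subseteq A.\tag{5.5}$$

In particular, $J_A=f_0\ge f$, so $A$ is an equilibrium.

To show that no part of $A$ can be deleted, we need one more estimate. If $B'$ is a closed ball of radius $a'\le1$, then

$$\mathbb E^x[\rho_{B'}\wedge1]\le C\operatorname{dist}(x,B')/a'.\tag{5.6}$$

Indeed, let $y\ge a'$ denote the distance to the centre. The function $\varphi=(a'/y)^{d-1}e^{-\sqrt2(y-a')}$ satisfies $\frac12\Delta\varphi\ge\varphi$ outside $B'$. Hence $\mathbb E^x[e^{-\rho_{B'}}]\ge\varphi(x)$, which gives (5.6).

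**Proposition 5.1.** *If $\eta$ is small enough, depending only on $d$ and $\delta$, then $R_\star=A$.*

*Proof.* Let $T:=R_\star$. By Proposition 2.1, $T\subseteq A$ and $w:=J_T-f_0\ge0$. Let $\theta_i\in[0,1]$ be the smallest number such that $B(x_i,(1-\theta_i)a_i)\subseteq T$, and put $\Lambda:=\sup_i\theta_i\mu_i\le1$. It suffices to show that $\Lambda=0$, because a basic set containing an open ball contains its closure. Suppose that $\Lambda>0$.

*Step 1: the gain is small.* For $x\in A_i$, we have $\mathbb E^x[\rho_T\wedge1]\le C\theta_i$. This follows from (5.6) if $\theta_i\le1/2$, and is trivial otherwise. Lemma 3.1 then gives $g_{A,T}\le C\eta\sum_i\theta_ih_i$. Since $J_T-f=w$ on $A$, (3.4) yields

$$Q_T-Q_A\le\kappa\lambda\|w\|+C\eta\sum_i\theta_ih_i.$$

By (5.5) and (5.1), $\|w\|\le\kappa\|w\|+C\eta\Lambda$. Also, on $D_i$,

$$\sum_j\theta_jh_j\le\theta_i+\sum_{j\ne i}2^{-j}\theta_j\mu_j\le2\Lambda/a_i^2.$$

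Thus there is $\beta=C\eta\Lambda>0$ such that, for every $i$,

$$w\le\beta\quad\text{and}\quad Q_T-Q_A\le\beta/a_i^2\qquad\text{on }D_i.\tag{5.7}$$

*Step 2: a barrier.* Let $c_d:=2^{d+2}$. Fix $i$, and put $\vartheta:=d\,c_d\,\beta/\mu_i$. We claim that $\theta_i\le\vartheta$. We may assume that $\vartheta<1$.

Define a $C^{1,1}$ function $\Psi$ on $[0,2]$ by $\Psi=0$ on $[0,1-\vartheta]$ and

$$\Psi'(y)=c_d\,\frac{y-1+\vartheta}{\vartheta}\ \text{ on }[1-\vartheta,1],\qquad\Psi'(y)=c_d\,y^{-d}\ \text{ on }[1,2].$$

Let $\Phi(x):=\beta\Psi(|x-x_i|/a_i)$ on the closure of $B':=B(x_i,2a_i)\subseteq D_i$. On $A_i$,

$$\tfrac12\Delta\Phi\le\frac{d\,c_d\,\beta}{2\vartheta a_i^2}=\frac{m_i}2<m_i-\frac{\beta}{a_i^2}.$$

On $B'\setminus A_i$, writing $y=|x-x_i|/a_i$,

$$\tfrac12\Delta\Phi=-\frac{c_d\,\beta}{2a_i^2}\,y^{-d-1}<-\frac{\beta}{a_i^2}.$$

By (5.7), $L\Phi>Q_T-Q_A-m$ a.e. in $B'$. Moreover, $\Phi\ge\beta\ge w$ on $\partial B'$, and $\Phi\ge0=w$ on $T\cap B'$.

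Suppose that $x\in B(x_i,(1-\vartheta)a_i)\setminus T$, and let $T':=T\cup(B')^c$. Then $\rho_{T'}>0$ $\mathbb P^x$-a.s. By (5.5) and Dynkin's formula,

$$w(x)=H_{T'}w(x)+G_{T'}(Q_T-Q_A-m)(x)<H_{T'}\Phi(x)+G_{T'}L\Phi(x)=\Phi(x)=0.$$

This contradicts $w\ge0$ and proves the claim.

The claim gives $\Lambda\le d\,c_d\,\beta\le C\eta\Lambda$, which is impossible when $C\eta<1$. ∎

**Theorem 5.1.** *Let Assumption 2.1 hold, and let $d\ge3$ and $\varepsilon>0$. There is a bounded continuous payoff $f>0$ with the following properties.*

*(i) $|R_\star|<\varepsilon$ and $0<|\mathbb R^d\setminus\overline{R_\star}|<\varepsilon$.*

*(ii) $\widetilde{\mathcal E}=\{\mathbb R^d\}$. In particular, $\mathbb R^d$ is the only closed equilibrium.*

*(iii) $J_{R_\star}>f$ on $\mathbb R^d\setminus\overline{R_\star}$. Hence $\mathbb R^d$ is not optimal among $\mathcal E$.*

*If $d\ge5$, then $f\in C^{1,1}(\mathbb R^d)$. If $d=4$, then $f\in C^{1,\alpha}_{\rm loc}$ for all $\alpha<1$. If $d=3$, then $f\in C^\alpha_{\rm loc}$ for all $\alpha<1$.*

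*Proof.* Choose $\eta$ as in Proposition 5.1, and then the radii as in Lemmas 5.1 and 5.2. Then $R_\star=A$, and (i) follows from Lemma 5.1. Since $J_A-f=\chi$, (iii) follows from (5.3). The regularity of $f$ follows from Lemma 5.2 and the Sobolev embedding.

For (ii), clearly $\mathbb R^d\in\widetilde{\mathcal E}$. Let $T_0\in\widetilde{\mathcal E}$ and $T:=T_0^r$. Then $T$ is sustainable and $A\subseteq T\subseteq T_0$. As $\overline{T_0}\setminus T_0$ is polar,

$$\rho_T=\rho_{\overline{T_0}}\le\rho_{\overline A}\quad\text{a.s.}$$

Apply (3.4) to the pair $A\subseteq T$. Using $J_A\ge f$, (3.1) and (2.1), we obtain

$$Q_A-Q_T\ge g_{T,A}\ge g_0\qquad\text{on }O.$$

Suppose that $x\notin T$. Then $\mathbb P^x$-a.s. $\rho_T>0$, and $X_t\in O$ for $0<t<\rho_T$. By (5.4) and (5.3),

$$J_T(x)-f(x)\le G_T(L\chi-g_0)(x)<0.$$

This contradicts sustainability. Hence $T_0=T=\mathbb R^d$. ∎

**Remark 5.1.** Theorems 4.1 and 5.1 show that, under Assumption 2.1, every bounded nonnegative $C^{1,1}$ payoff admits a closed equilibrium optimal among $\mathcal E$ if and only if $d\le4$. In dimension four, the hypothesis on $\Delta f$ cannot be replaced by $\Delta f\in L^q_{\rm loc}$ for all $q<\infty$. We do not know whether a $C^2$ payoff can produce the gap when $d\ge5$.

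## Appendix A. Proof of Lemma 5.2

Since $\chi$ is smooth with bounded derivatives, it suffices to treat $f_0$.

Let $d\in\{3,4\}$. We have $\frac12\Delta f_0=\lambda f_0-Q_A-m$, and

$$\int m^q=C\sum_ia_i^{\,d-(4-d)q}\,|\log a_i|^{2q}.$$

As $a_i^2\le\mu_i\le2^{-i}$, this is finite in the stated ranges of $q$. The Calderón–Zygmund estimate [5, Chapter 9] gives the claim.

Let $d\ge5$. Then $f_0=U(Q_A+1_A)$ is bounded and Lipschitz, with constants independent of the radii. Put

$$A^{(i)}:=A_1\cup\dots\cup A_i,\qquad Q_i:=Q_{A^{(i)}},\qquad Q_0:=0,\qquad q_i:=Q_i-Q_{i-1}.$$

The $Q_i$ may be computed with $f_0$ in place of $f$. The hitting times of $A^{(i)}$ and $A^{(i-1)}$ agree unless $A_i$ is hit, so $|q_i|\le Ch_i$.

We claim that

$$|Q_i(x)-Q_i(y)|\le C\big(|x-y|/a_i\big)^{1/2}.\tag{A.1}$$

We may assume that $|x-y|\le a_i$. Start two paths at $x$ and $y$ with the same increments. Let $\sigma$ be the first time one of them is in $A^{(i)}$. On $\{\sigma<\infty\}$, let $\sigma'$ be the additional time that the other path needs. By (5.6), the conditional mean of $\sigma'\wedge1$ is at most $C|x-y|/a_i$. Since $k$ and $f_0$ are bounded and Lipschitz, the two payoffs differ by at most

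$$C\big(\sigma'\wedge1+|X_{\sigma+(\sigma'\wedge1)}-X_\sigma|+|x-y|\big).$$

The middle term has conditional second moment equal to $d$ times the conditional mean of $\sigma'\wedge1$. This proves (A.1). As the radii decrease, (A.1) also holds for $q_i$.

The kernel of $U$ has gradient $O(|y|^{1-d})$ and Hessian $O(|y|^{-d})$. The usual formula for second derivatives of the potential of a Hölder function, derived as in [5, Lemma 4.2], gives for every $\ell\in(0,1]$

$$|D^2Uq_i(x)|\le C\Big(h_i(x)+(\ell/a_i)^{1/2}+\int_{|y|>\ell}\frac{h_i(x+y)}{|y|^d}\,dy\Big).$$

Since $d\ge5$, we have $\|h_i\|_{L^2}=Ca_i^{d/2}$. Taking $\ell=a_i$ and using the Cauchy–Schwarz inequality, we get $|D^2Uq_i|\le C$ everywhere. For $x\notin D_i$, take $\ell=a_i^2$ and split the integral at $|y|=s_i/2$. This gives

$$|D^2Uq_i(x)|\le C\Big((a_i/s_i)^{d-2}\log(1/a_i)+a_i^{1/2}+(a_i/s_i)^{d/2}\Big).$$

Next, the Newtonian potential $N_i(x):=\mathbb E^x\int_0^\infty1_{A_i}(X_t)\,dt$ is explicit, and its Hessian is bounded independently of $a_i$. The resolvent identity $U1_{A_i}=N_i-\lambda UN_i$ gives $|D^2U1_{A_i}|\le C$ a.e. Off $D_i$, the bound on the kernel gives $|D^2U1_{A_i}|\le C(a_i/s_i)^d$.

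Thus, if $a_i$ is small enough depending on $i$ and $s_i$, then

$$|D^2U(q_i+1_{A_i})|\le C1_{D_i}+2^{-i}\quad\text{a.e.}$$

The balls $D_i$ are disjoint, so the partial sums $U(Q_i+1_{A^{(i)}})$ have uniformly bounded Hessians. They converge pointwise to $f_0$, because $\rho_{A^{(i)}}\downarrow\rho_A$. Hence $f_0\in C^{1,1}(\mathbb R^d)$. ∎
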